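# Asymptotic Optimality of the Balanced Lloyd Algorithm for Infinite-Dimensional Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider $n$ independent observations from an infinite-dimensional Gaussian law on a Hilbert space. We study the Lloyd algorithm with $k$ clusters constrained to have equal sizes, started from $k$ of the observations, as $k\to\infty$ and $n/k\to\infty$. First, we prove that after $t$ iterations the distortion exceeds its global minimum by a factor of at most $1+1/(4t)+o(1)$ for $k$-medians and $1+1/(2t)+o(1)$ for $k$-means, in probability and whatever the covariance. The same holds for diffusions with additive noise and a smooth drift. Second, we describe the iterates by a deterministic recursion. Finally, we give a high-dimensional Gaussian example in which the conclusion fails without the constraint on the sizes.

Key words: quantization, clustering, Lloyd algorithm, functional data, Wasserstein distance.

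2020 Mathematics Subject Classification: 62H30, 60G15, 94A34.

## 1. INTRODUCTION

A clustering method sorts observations into groups and summarizes each group by one representative. When the groups are numerous, their representatives give a compressed description of the population. They are used in this way for signal coding and for numerical integration over the paths of a process. The mathematical form of the problem is quantization (Graf and Luschgy [9]).

Let $X$ have law $\mu$ on a Hilbert space $\mathcal H$. A codebook $\mathbf y=(y_1,\dots,y_k)\in\mathcal H^k$ has distortion
$$D(\mu,\mathbf y)=\mathbb E\min_{j\le k}\|X-y_j\|^r,$$
where $r=1$ for $L_1$-quantization ($k$-medians) and $r=2$ for $k$-means. One wants to approach the infimum $D_k^*(\mu)$ from a sample of size $n$. The standard tool is the algorithm of Lloyd [18], which alternately assigns the observations to centers and recomputes the centers.

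For log-concave densities on the line, this algorithm finds the optimum (Kieffer [12]). In higher dimension there are several local optima (Gray and Karnin [10]), and convergence theorems such as those of Du *et al.* [8] only provide critical points. Global guarantees are known for well separated clusters (Kumar and Kannan [14]), and up to a factor $O(\log k)$ after careful seeding (Arthur and Vassilvitskii [3]).

The work closest to ours is that of Mérigot *et al.* [21]. It concerns the *balanced* algorithm, in which all clusters have the same mass (Bradley *et al.* [7], Balzer *et al.* [5]). For a density on a compact convex subset of $\mathbb R^d$, they bound the quadratic distortion after one step by $Ck^{-1/d}$ from a well spread start, and by $Ck^{-1/(2d-1)}$ from a random start. The optimal order is $k^{-2/d}$.

For functional data, Luschgy and Pagès [19] found the sharp asymptotics of $D_k^*(\mu)$ for $r=2$ and Gaussian laws with regularly varying eigenvalues. The designs of Luschgy *et al.* [20] attain it, given the covariance and optimal quantizers for blocks of coordinates. Biau *et al.* [6] and Laloë [15] analyzed exact minimizers of the empirical distortion. Laloë, whose examples are diffusion paths, set the Lloyd algorithm aside because it depends on its starting point and may miss the optimum. He proposed instead a search through all $k$-tuples of observations.

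We show that, for Gaussian curves and many centers, equal cluster sizes overcome both objections. Suppose that $k\to\infty$ and $n/k\to\infty$, however slowly. Started from $k$ observations, the balanced algorithm then reaches $(1+\varepsilon)D_k^*(\mu)$ in at most $\lceil1/\varepsilon\rceil$ iterations, with probability tending to one. This holds for every infinite-dimensional Gaussian law, and for diffusions with additive noise and a smooth drift. We know of no earlier proof that a Lloyd-type algorithm with many centers attains the optimal constant beyond dimension one for data without cluster structure.

The proof identifies each iterate with a linear filter applied to the initial curves, and it borrows several ideas. The assignment step becomes a transport problem with an information constraint, of the kind studied by Saldi *et al.* [25] and Bai *et al.* [4]. Computing a rate-distortion function by moving reproduction points goes back to Rose [24]; see also Yang *et al.* [27]. Our bound in $1/t$ is modeled on the telescoping argument of Arimoto [2].

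Section 2 gives the setting and a lower bound for $D_k^*(\mu)$. Section 3 contains the algorithm and the main theorems, and Section 4 examines the unconstrained algorithm. All proofs are deferred to the Appendix.

## 2. QUANTIZATION IN A HILBERT SPACE

### 2.1. General Framework

Throughout, $\mathcal H$ is a separable Hilbert space and $r\in\{1,2\}$. Let $\mathcal W_r$ be the Wasserstein distance of order $r$, and put $\nu_{\mathbf y}=k^{-1}\sum_j\delta_{y_j}$. Then
$$D(\mu,\mathbf y)\le \mathcal W_r^r(\mu,\nu_{\mathbf y}).\tag{2.1}$$

Let $\gamma$ be a centered Gaussian law with full support in $\mathcal H$. Its covariance has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and an orthonormal eigenbasis $(e_i)$. We write $z_i=\langle z,e_i\rangle$, and $az=\sum_ia_iz_ie_i$ for a bounded sequence $a$.

All limits are taken as $k\to\infty$. The notation $A\le B+o_P(c)$ means that $(A-B)_+/c\to0$ in probability. We work under one of two assumptions.

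**A1:** $\mu=\gamma$. The space and the law may depend on $k$. The dimension is infinite or tends to infinity, and $\liminf_k\lambda_i/\lambda_1>0$ for every fixed $i$.

**A2:** $\gamma$ is fixed and infinite-dimensional, and $\mu$ is its image under a fixed bi-Lipschitz bijection $\Phi$ of $\mathcal H$. The map $\Phi$ is Fréchet differentiable, and $\Phi'(z)-\mathrm{Id}$ is compact for every $z$.

Under **A1** we set $\Phi=\mathrm{Id}$.

**Remarks:**

- Every fixed infinite-dimensional Gaussian law satisfies **A1**, after centering and restriction to its support. So do Gaussian laws on $\mathbb R^d$ with bounded condition number and $d\to\infty$, with no relation between $d$ and $k$.

- Let $Z$ be a Brownian or fractional Brownian motion in $L_2[0,1]$, and let
$$X(s)=x_0+\int_0^s b(X(u))\,du+Z(s),\tag{2.2}$$
with $b'$ bounded and Lipschitz. Then **A2** holds. Indeed, the map $x\mapsto x-x_0-\int_0^\cdot b(x)$ is Lipschitz, and it has a Lipschitz inverse $\Phi$ by Picard iteration and Gronwall's lemma. Its derivative is the identity minus the compact Volterra operator $h\mapsto\int_0^\cdot b'(x)h$, with remainder $O(\|h\|^2)$.

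### 2.2. A Lower Bound for the Optimal Distortion

Put $R(\tau)=\frac12\sum_i\log_+(\lambda_i/\tau)$, and define $\theta$ and $\Delta$ by
$$R(\theta)=\log k,\qquad \Delta=\sum_i\min(\lambda_i,\theta).$$
Thus $\Delta$ is Shannon's distortion-rate function of $\gamma$ at rate $\log k$. We need the following form of the classical strong converse.

**Proposition 2.1.** *Assume **A1** or **A2**. For every $\varepsilon>0$,*
$$\sup_{\mathbf y\in\mathcal H^k}\mathbb P\Big[\min_j\|X-y_j\|^2\le(1-\varepsilon)\Delta\Big]\to0.$$
*In particular, $D_k^*(\mu)\ge(1-o(1))\Delta^{r/2}$.*

## 3. AN ASYMPTOTICALLY OPTIMAL ESTIMATOR

### 3.1. Construction and Optimality

Let $n=km$ with $m$ an integer. Let $X_1,\dots,X_n$ be independent with law $\mu$, and let $\mu_n$ be their empirical measure. A map $\pi:\{1,\dots,n\}\to\{1,\dots,k\}$ is *balanced* if it takes each value $m$ times. The algorithm has three steps.

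1. Start from $\mathbf y^0=(X_1,\dots,X_k)$.
2. Given $\mathbf y^t$, choose a balanced $\pi_t$ minimizing $\sum_l\|X_l-y^t_{\pi_t(l)}\|^r$.
3. Choose $y_j^{t+1}$ minimizing $y\mapsto\sum_{\pi_t(l)=j}\|X_l-y\|^r$, and return to step 2.

Ties may be broken by any measurable rule. Step 2 is an assignment problem, solvable in polynomial time, and step 3 computes medians or means. By Birkhoff's theorem, the average cost in step 2 is $\mathcal W_r^r(\mu_n,\nu_{\mathbf y^t})$. This cost is nonincreasing in $t$.

**Theorem 3.1.** *Assume **A1** or **A2**, and let $k\to\infty$ and $m\to\infty$. Then, for every fixed $t\ge1$,*
$$\sup_{s\ge t}\frac{D(\mu,\mathbf y^s)}{D_k^*(\mu)}\le\Big(1+\frac1{2t}\Big)^{r/2}+o_P(1).$$

**Corollary 3.1.** *Under the same assumptions, run the algorithm until its cost stops decreasing, or for any number of iterations tending to infinity. Its output $\hat{\mathbf y}$ satisfies*
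$$D(\mu,\hat{\mathbf y})/D_k^*(\mu)\to1\quad\text{in probability}.$$

**Remarks:**

- The benchmark $D_k^*(\mu)$ is the unconstrained optimum. Equal sizes are imposed only during training.
- The algorithm uses neither the covariance nor the map $\Phi$.
- We do not quantify the term $o_P(1)$. It should be expected to decrease slowly, since the effective dimension $\Delta/\theta$ is only of order $\log k$ for Brownian motion.

### 3.2. Rate of Convergence of the Iterations

For a sequence $a$ with values in $[0,1[$, put
$$I(a)=-\frac12\sum_i\log(1-a_i^2).$$
Starting from $a_{0,i}=1$, define $a_{t+1,i}\in\,]0,1[$ and $\beta_t>0$ by
$$\frac{a_{t+1,i}}{1-a_{t+1,i}^2}=\beta_t\lambda_ia_{t,i},\qquad I(a_{t+1})=\log k.\tag{3.1}$$
The solution is unique for $k\ge2$, because $I(a_{t+1})$ increases continuously from $0$ to $\infty$ with $\beta_t$. Set
$$\Delta_t=\sum_i\lambda_i(1-a_{t,i}^2).$$

**Proposition 3.1.** *For every summable sequence of positive eigenvalues, every $k\ge2$ and every $t\ge1$,*
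$$\Delta\le\Delta_t\le\Big(1+\frac1{2t}\Big)\Delta.$$

Write $X_l=\Phi(Z_l)$, so that the $Z_l$ are independent with law $\gamma$. The next theorem says that the algorithm follows (3.1).

**Theorem 3.2.** *Assume **A1** or **A2**, and let $k\to\infty$ and $m\to\infty$. Then, for every fixed $t\ge1$,*
$$\frac1k\sum_{j=1}^k\|y_j^t-\Phi(a_tZ_j)\|^r=o_P(\Delta^{r/2})\tag{3.2}$$
*and*
$$\sup_{s\ge t}D(\mu,\mathbf y^s)\le\Delta_t^{r/2}+o_P(\Delta^{r/2}).\tag{3.3}$$

Theorem 3.1 follows from (3.3) and the two propositions. For the corollary, note that if the cost does not decrease at some iteration, the current centers are already minimizers in step 3. Keeping them forever is then a valid run of the algorithm.

By (3.2), the centers do depend on the initial codebook: most of them are smoothed copies of the curves they started from. The bound on their distortion is nevertheless deterministic.

**Example:** For Brownian motion, $\lambda_i=(\pi(i-\frac12))^{-2}$ and $\Delta\sim2/(\pi^2\log k)$; see [19]. In (3.1), the value $a=a_{1,i}$ satisfies $\pi(i-\frac12)/\sqrt{\beta_0}=\sqrt{(1-a^2)/a}$. Riemann sums and integration by parts give
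$$\log k\sim\frac{\sqrt{\beta_0}}{\pi}\int_0^1\sqrt{\frac a{1-a^2}}\,da,\qquad \Delta_1=\frac1{\beta_0}\sum_ia_{1,i}\sim\frac1{\pi\sqrt{\beta_0}}\int_0^1\sqrt{\frac{1-a^2}a}\,da.$$
The product of these two beta integrals is $2\pi/3$, so $\Delta_1/\Delta\to\pi/3$. For Brownian motion and the Brownian diffusions (2.2), a single iteration is therefore asymptotically within 4.8% of the optimum for $k$-means, and within 2.4% for $k$-medians.

## 4. THE UNCONSTRAINED ALGORITHM

In the usual Lloyd algorithm, step 2 sends each observation to a nearest center. A center with an empty cluster stays in place. Denote by $\mathbf z^t$ the iterates started from $(X_1,\dots,X_k)$.

**Theorem 4.1.** *There are $\kappa,c>0$ with the following property. Let $d=\lceil\kappa^{-2}\log k\rceil$, let $\mu=\mathcal N(0,\mathrm{Id}/d)$ on $\mathbb R^d$, and let $m\to\infty$ with $m\le k^{1/10}$. Then*
$$\mathbb P\Big[\inf_{t\ge0}D(\mu,\mathbf z^t)\ge(1+c)D_k^*(\mu)\Big]\to1.$$

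This law satisfies **A1**, so the balanced algorithm succeeds on the same data and from the same start. Without the constraint, a few centers of unusually small norm attract most observations, and nearly all the other centers never move. This preference for atypical centers is the natural type selection of Zamir and Rose [28]. Lederman *et al.* [16] describe a different high-dimensional failure, for Gaussian mixtures.

## 5. CONCLUSION

Under **A1** or **A2**, when both the number of clusters and their size tend to infinity, the balanced Lloyd algorithm attains the optimal distortion from a random start (Theorem 3.1). The number of iterations needed for a given accuracy is bounded independently of the law. The size constraint cannot be removed from this statement (Theorem 4.1).

Two questions remain open here: the behavior of the unconstrained algorithm for a fixed infinite-dimensional law, and the case of non-Hilbertian norms.

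## APPENDIX: PROOFS

Let $P_N$ be the projection on $e_1,\dots,e_N$, and $Q_N=\mathrm{Id}-P_N$. Let $L$ be a Lipschitz constant for both $\Phi$ and $\Phi^{-1}$. Put
$$M=\Delta/\theta,\qquad a_{*,i}=(1-\theta/\lambda_i)_+^{1/2}.$$
Then $I(a_*)=\log k$ and $\sum_i\lambda_i(1-a_{*,i}^2)=\Delta$. The eigenvalue condition of **A1** also holds under **A2**, and it gives
$$M\ge\sum_ia_{*,i}^2\to\infty.\tag{A.1}$$
Indeed, if the sum were bounded along a subsequence, $I(a_*)\to\infty$ would force $a_{*,1}\to1$. Then $a_{*,i}\to1$ for every $i$, a contradiction.

### A.1. Proof of Proposition 2.1

Under **A2**, both $\theta$ and $\Delta$ tend to zero. Call a random vector *diffuse* if each fixed coordinate of it is $o_P(\sqrt\Delta)$.

**Lemma A.1.** *Assume **A2**. Let $U$ have law $\gamma$, let $\|h\|=O_P(\sqrt\Delta)$, with arbitrary dependence on $U$, and put $h'=\Phi(U)-\Phi(U-h)$.*

(i) *Let $A\ge0$ be a random variable. If $\|Q_Nh\|^2\ge A-o_P(\Delta)$ for every fixed $N$, then the same holds for $h'$.*

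(ii) *If $h$ or $h'$ is diffuse, then $\|h'-h\|=o_P(\sqrt\Delta)$.*

*Proof.* Since the law of $U$ is fixed, differentiability gives $h'=h+Kh+o_P(\sqrt\Delta)$, where $K=\Phi'(U)-\mathrm{Id}$. By compactness, $\|Q_NK\|$ and $\|KQ_N\|$ tend to zero almost surely as $N\to\infty$.

The first limit gives (i), because $\|Q_Nh'\|$ is nonincreasing in $N$. The second gives (ii) when $h$ is diffuse. Finally, $\mathrm{Id}+K$ is bounded below by $1/L$. By the Fredholm alternative it is invertible, and its inverse is the identity plus a compact operator. The roles of $h$ and $h'$ can thus be exchanged. □

We now use the tilted information, as in Kostina and Verdú [13]. For $\tau>0$, let
$$\jmath_\tau(z)=R(\tau)+\sum_i\frac{z_i^2}{2\max(\lambda_i,\tau)}.$$
Let $Z\sim\gamma$, $y\in\mathcal H$ and $0<\eta\le1$. If $N=0$ or $\lambda_N\ge\tau$, then
$$\mathbb E\exp\Big(\jmath_\tau(Z)-\frac{\|Z-y\|^2-(1-\eta)\|P_N(Z-y)\|^2}{2\tau}\Big)\le\eta^{-N/2}.\tag{A.2}$$
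Indeed, a coordinate $i\le N$ contributes the factor $\eta^{-1/2}$. Any other coordinate contributes $1$ if $\lambda_i\ge\tau$, and $\exp(y_i^2(\lambda_i-\tau)/(2\tau^2))\le1$ otherwise.

The variable $\jmath_\theta(Z)$ has mean $\log k+M/2$ and variance at most $M/2$. Take any sequence of codebooks, let $y_J$ be a center nearest to $\Phi(Z)$, and put $h=Z-\Phi^{-1}(y_J)$. Sum (A.2) over the $k$ points $\Phi^{-1}(y_j)$. Markov's inequality and (A.1) give
$$\|h\|^2-(1-\eta)\|P_Nh\|^2\ge\Delta-o_P(\Delta).$$

Under **A1**, the case $N=0$ is the assertion. Under **A2**, let $F$ be the event $\|\Phi(Z)-y_J\|^2\le\Delta$, on which $\|h\|\le L\sqrt\Delta$. As $\eta$ is arbitrary, $\|Q_Nh\|^2\mathbf 1_F\ge\Delta\mathbf 1_F-o_P(\Delta)$ for every $N$. Apply Lemma A.1 (i) to $h\mathbf 1_F$. □

### A.2. Proof of Proposition 3.1

We drop the index $i$ in sums. Put
$$v_t=\lambda(1-a_t^2),\qquad \Gamma_t=\sum\lambda(1+a_t^2-2a_ta_{t+1})=\Delta_{t+1}+\sum\lambda(a_{t+1}-a_t)^2.$$
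Then (3.1) reads
$$\beta_tv_{t+1}=a_{t+1}/a_t.\tag{A.3}$$
By convexity of $u\mapsto-\log(1-u)$,
$$I(a)=I(a')<\infty\quad\Longrightarrow\quad\sum\frac{a'^2-a^2}{1-a^2}\le0.\tag{A.4}$$

Let $t\ge1$. With $a=a_*$ and $a'=a_t$, we get $\sum\max(\lambda,\theta)(a_t^2-a_*^2)\le0$. Since $a_*=0$ where $\lambda<\theta$, this implies $\Delta\le\Delta_t$.

Next, for every $t\ge0$, (A.4) with $a=a_{t+1}$ gives
$$\sum\lambda\frac{a_t}{a_{t+1}}(a'^2-a_{t+1}^2)\le0\quad\text{whenever }I(a')=\log k.\tag{A.5}$$
For $t\ge1$, take $a'=a_t$ and use $a_t^2-a_{t+1}^2\ge2a_{t+1}(a_t-a_{t+1})$. We obtain $\Gamma_t-\Delta_t=2\sum\lambda a_t(a_t-a_{t+1})\le0$, and hence
$$\Delta_{t+1}\le\Gamma_t\le\Delta_t\qquad(t\ge1).\tag{A.6}$$

Finally, set
$$\Lambda_t=\sum\lambda\big[a_*^2\log(a_*^2/a_t^2)-a_*^2+a_t^2\big].$$
This is finite and nonnegative, and $\Lambda_0\le\Delta$. By (A.5) with $a'=a_*$,
$$\begin{aligned}\Delta_{t+1}-\Delta&\le\sum\lambda\Big(1-\frac{a_t}{a_{t+1}}\Big)(a_*^2-a_{t+1}^2)\\&\le\sum\lambda\Big[a_*^2\log\frac{a_{t+1}}{a_t}+\frac{a_t^2-a_{t+1}^2}2\Big]=\frac{\Lambda_t-\Lambda_{t+1}}2.\end{aligned}$$
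Summing and using (A.6) yields $t(\Delta_t-\Delta)\le\Delta/2$. □

Since $\Gamma_0\le2\Delta_1$, we also have $\Delta\le\Gamma_t\le3\Delta$ for all $t\ge0$.

### A.3. Proof of Theorem 3.2

After three preliminary lemmas, the proof has three steps:

1. We construct a balanced assignment of quadratic cost about $\Gamma_t$ to the centers $\Phi(a_tZ_j)$ (Lemma A.5).
2. We show that every assignment nearly as good produces centers close to $\Phi(a_{t+1}Z_j)$ (Lemma A.6).
3. We compare empirical and true costs, uniformly over the iterations (Lemma A.7).

**Lemma A.2.** *For every fixed $t\ge0$:*

(i) $\sum_ia_{t+1,i}^2\to\infty$ *and* $\beta_t\Delta\to\infty$;

(ii) $\sup_iv_{t,i}=o(\Delta)$;

(iii) *for $K\ge2^{t+1}$, the set $E_t(K)=\{i:\beta_tv_{t+1,i}>K\}$ satisfies $\sum_{E_t(K)}\lambda_i\le3\cdot4^t\Delta/K^2$.*

*Proof.* (i) The inverse of $a\mapsto a/(1-a^2)$ is increasing and concave, and vanishes at zero. By induction, $a_{t,i}$ is a nondecreasing function of $\lambda_i$, and $a_{t,i}\ge(\lambda_i/\lambda_1)^ta_{t,1}$.

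If $\sum a_{t+1}^2$ were bounded along a subsequence, then $a_{t+1,1}\to1$, that is, $\beta_t\lambda_1a_{t,1}\to\infty$. The same would follow for every fixed $i$, a contradiction. Also, (A.3) gives $\frac32\beta_t\Delta\ge\beta_t\Delta_{t+1}\ge\sum a_{t+1}^2$.

(ii) We have $v_0=0$. If $a_{t,i}\ge1/2$, then $v_{t+1,i}\le2/\beta_t$. Otherwise $v_{t+1,i}\le\lambda_i\le\frac43v_{t,i}$. The claim follows by induction.

(iii) Put $x=a_{t+1}/a_t=\beta_tv_{t+1}$. The set $E_0(K)$ is empty, so let $t\ge1$ and $E=E_t(K)$. On $E$ we have $v_t>v_{t+1}$. If $\beta_t\le2\beta_{t-1}$, it follows that $E\subset E_{t-1}(K/2)$, and induction applies.

Suppose that $\beta_t>2\beta_{t-1}$, and let $F=\{i:x_i<1\}$. On $F$ we have $v_t<v_{t+1}<1/\beta_t$. Thus $a_t=\beta_{t-1}v_ta_{t-1}<1/2$ and $\lambda\le\frac43v_t<4/(3\beta_t)$ on $F$, whereas $\lambda>K/\beta_t$ on $E$.

Put $w=a_t^2/(1-a_t^2)$. By (A.4), $\sum(x^2-1)w\le0$, so $(K^2-1)\sum_Ew\le\sum_Fw$. The ratio $w/\lambda=\beta_{t-1}a_{t-1}a_t$ is nondecreasing in $\lambda$. Therefore
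$$(K^2-1)\sum_E\lambda\le\sum_F\lambda\le\tfrac43\Delta_t\le2\Delta.\qquad\square$$

The next lemma combines a resolvability bound (Hayashi [11]) with smoothing by a semigroup (Ambrosio *et al.* [1]). Write $\gamma_{\rho,z}$ for the Gaussian law with mean $\rho z$ and independent coordinates of variances $\lambda_i(1-\rho_i^2)$.

**Lemma A.3.** *Let $\rho=a_*$, or $\rho=a_{t+1}$ with $t$ fixed. Fix $0<\eta\le1/2$, and define $\tilde\rho\ge0$ by $1-\tilde\rho^2=(1-\rho^2)/(1-\eta\rho^2)$. Let the $Z_j$ be independent with law $\gamma$. Then, uniformly over finite probability vectors $w$ with $\sum_jw_j^2\le4/k$,*
$$\mathbb E\,\mathcal W_2^2\Big(\sum_jw_j\gamma_{\tilde\rho,Z_j},\gamma\Big)=o(\Delta).$$

*Proof.* The bounds below hold uniformly for the projections on the first $N$ coordinates, so we may argue in finite dimension and let $N\to\infty$.

For $s\ge0$, put $\rho_s=\tilde\rho e^{-s/\lambda}$ and $\nu_s=\sum_jw_j\gamma_{\rho_s,Z_j}$. This is the flow of the Langevin diffusion with invariant law $\gamma$. With $H$ the Kullback information, we have for $s'>s$
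$$\mathcal W_2^2(\nu_s,\nu_{s'})\le(s'-s)H(\nu_s\mid\gamma),\qquad\mathcal W_2^2(\nu_s,\gamma)\le2\lambda_1H(\nu_s\mid\gamma).\tag{A.7}$$
The first inequality holds because the squared Wasserstein speed of the flow is at most $-dH/ds$ (Otto and Villani [22]). The second is Talagrand's inequality [26].

Let $\imath_s(u,z)=\log(d\gamma_{\rho_s,z}/d\gamma)(u)$. If $Z\sim\gamma$ and $U$ has conditional law $\gamma_{\rho_s,Z}$, then $\imath_s(U,Z)$ is distributed as $I(\rho_s)+\sum_i\rho_{s,i}G_iG_i'$, with independent standard normal variables. Moreover $\int e^{\imath_s(u,z)}\gamma(dz)=1$. Apply Jensen's inequality to the components of the mixture other than the one generating $U$, and then $\log(1+x)\le x^\alpha/\alpha$ with $\alpha=\eta/4$:
$$\mathbb EH(\nu_s\mid\gamma)\le\sum_jw_j\mathbb E\log\big(1+w_je^{\imath_s(U,Z)}\big)\le\frac4\alpha e^{\alpha(I(\rho_s)-I(\rho))}\prod_i(1-\alpha^2\rho_i^2)^{-1/2}.$$
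Since $I(\tilde\rho)-I(\rho)\le-\frac\eta2\sum\rho^2$, the right side is at most
$$\frac4\alpha\exp\Big(-\alpha^2\sum_i\rho_i^2\Big)\prod_i\Big(\frac{1-\tilde\rho_i^2}{1-\rho_{s,i}^2}\Big)^{\alpha/2}.$$

The exponential tends to zero, by (A.1) or Lemma A.2 (i), and every ratio is at most $1$. For $s\le2\lambda_1$ and $i\le\lceil4/\alpha\rceil$, the eigenvalue condition gives
$$\lambda_i(1-\rho_{s,i}^2)\ge\lambda_i(1-e^{-2s/\lambda_i})\ge cs,$$
while $\lambda_i(1-\tilde\rho_i^2)\le3\Delta$. Hence
$$\mathbb EH(\nu_s\mid\gamma)\le o(1)\min(1,\Delta/s)^2,\qquad\text{uniformly in }s\le2\lambda_1.$$

If $\Delta\ge\lambda_1$, use the second inequality of (A.7) at $s=0$. Otherwise, use the first along $0,\Delta,2\Delta,4\Delta,\dots$ until $\lambda_1$ is passed, and then the second. The $L_2(\mathbb P)$-norms of these distances are bounded by a geometric series with sum $o(\sqrt\Delta)$. □

**Lemma A.4.** *Let $g_1,\dots,g_p\in\mathcal H$, and let $y$ minimize $\sum_l\|g_l-y\|^r$. Put*
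$$B=\frac1p\sum_l\|g_l\|,\qquad\omega=\max_{\sigma_l=\pm1}\Big\|\frac1p\sum_l\sigma_lg_l\Big\|.$$
*Then $\|y\|^2\le8\omega B$.*

*Proof.* If $r=2$, then $\|y\|\le\omega\le B$. If $r=1$ and $y\ne0$, then $\|y\|\le2B$, and
$$0\ge\frac1p\sum_l\frac{\|y\|^2-2\langle g_l,y\rangle}{\|g_l-y\|+\|g_l\|}\ge\frac{\|y\|^2}{2B+\|y\|}-2\omega.$$
Here we used Jensen's inequality and the fact that each denominator lies between $\|y\|$ and $2\|g_l\|+\|y\|$. □

In the next two lemmas $t\ge0$ is fixed. We write $a=a_t$, $\rho=a_{t+1}$, $\beta=\beta_t$, $v=v_{t+1}$, $\Gamma=\Gamma_t$ and $\bar y_j=\Phi(aZ_j)$.

**Lemma A.5.** *We have $\mathcal W_2^2(\mu_n,\nu_{\bar{\mathbf y}})\le\Gamma+o_P(\Delta)$.*

*Proof.* Take $\eta$ and $\tilde\rho$ as in Lemma A.3. Given $Z_1,\dots,Z_k$, draw $J$ uniformly, draw $\tilde U$ from $\gamma_{\tilde\rho,Z_J}$, and couple $\tilde U$ optimally with $U\sim\gamma$. Then $\mathbb E\|U-\tilde U\|^2=o(\Delta)$.

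The vector $\tilde U-aZ_J$ is centered Gaussian, with independent coordinates of variances $\lambda(1-\tilde\rho^2)+\lambda(a-\tilde\rho)^2$. These are uniformly $o(\Delta)$ by Lemma A.2 (ii). Since $\rho-\tilde\rho\le2\eta(1-\rho^2)$, their sum $\tilde\Gamma$ is at most $\Gamma+6\eta\Delta$. Thus $h=U-aZ_J$ is diffuse, and $\mathbb E|\|h\|^2-\tilde\Gamma|=o(\Delta)$. It follows that
$$\mathbb E\big|\|\Phi(U)-\bar y_J\|^2-\tilde\Gamma\big|=o(\Delta).$$
Under **A2**, this uses Lemma A.1 (ii) and domination by $L^2\|h\|^2$.

Realize $(Z_l,J_l)_{l>k}$ as conditionally independent copies of $(U,J)$, and put $J_l=l$ for $l\le k$. The first $k$ indices contribute $O_P(\Delta/m)$ to the average cost. With $w_j=\#\{l:J_l=j\}/n$, we obtain
$$\mathcal W_2^2\Big(\mu_n,\sum_jw_j\delta_{\bar y_j}\Big)\le\Gamma+6\eta\Delta+o_P(\Delta).$$

It remains to equalize the weights. They are independent of $Z_1,\dots,Z_k$, and $k\sum_j(w_j-1/k)^2$ has mean at most $1/m$. We may therefore assume that it is at most $\eta^2$.

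Leave the mass $(1-\eta)\min(w_j,1/k)$ in place at $\bar y_j$. The remaining parts of $w$ and of the uniform vector have the same total mass, which lies in $[\eta,2\eta]$. Their entries are at most $|w_j-1/k|+\eta/k$, so after normalization both satisfy the hypothesis of Lemma A.3. For either normalized vector $w'$, the distance $\mathcal W_2(\sum_jw_j'\delta_{Z_j},\gamma)$ has $L_2(\mathbb P)$-norm at most
$$\Big(2\sum\lambda(1-\tilde\rho)\Big)^{1/2}+o(\sqrt\Delta)\le3\sqrt\Delta$$
for large $k$. The map $z\mapsto\Phi(az)$ is $L$-Lipschitz, so moving the remaining mass has expected quadratic cost at most $72L^2\eta\Delta$. Since $\eta$ is arbitrary, the lemma follows. □

**Lemma A.6.** *Let $\pi$ be a balanced assignment, depending on the data, such that*
$$\frac1n\sum_l\|X_l-\bar y_{\pi(l)}\|^r\le\Gamma^{r/2}+o_P(\Delta^{r/2}).\tag{A.8}$$
*Then the centers $y_j$ computed from $\pi$ in step 3 satisfy $k^{-1}\sum_j\|y_j-\Phi(\rho Z_j)\|^r=o_P(\Delta^{r/2})$.*

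*Proof.* Put
$$h_l=Z_l-aZ_{\pi(l)},\quad h_l'=X_l-\bar y_{\pi(l)},\quad g_l=Z_l-\rho Z_{\pi(l)},\quad g_l'=X_l-\Phi(\rho Z_{\pi(l)}).$$
Let $\ell$ be a uniform index, independent of the data, and omit the subscript when $l=\ell$. Because $\pi$ is balanced, both $U=Z_\ell$ and $V=Z_{\pi(\ell)}$ have law $\gamma$. By (A.8), $\|h\|=O_P(\sqrt\Delta)$. The Gaussian vector $g-h=(a-\rho)V$ is diffuse and has second moment at most $\Gamma$.

*Most assigned pairs carry information close to $\log k$.* Let $\imath(u,z)=\log(d\gamma_{\rho,z}/d\gamma)(u)$. By (3.1),
$$\log k-\imath(u,z)=\frac\beta2\sum a(\rho u^2-2uz+\rho z^2)=\frac\beta2\big[\|u-az\|^2-\Gamma-f(u,z)\big],\tag{A.9}$$
where
$$f(u,z)=\sum(1-a\rho)(u^2-\lambda)+\sum a(a-\rho)(z^2-\lambda).$$
Both $\lambda(1-a\rho)$ and $\lambda|a(a-\rho)|$ are at most $v_t+v_{t+1}$. By Lemma A.2 (ii), each sum has variance $o(\Delta^2)$ under $\gamma$. Hence $f(U,V)=o_P(\Delta)$.

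For $l>k\ge j$, and for fixed $N$ and $\eta\in\,]0,1]$, a change of measure gives
$$\mathbb E\exp\Big(\imath(Z_l,Z_j)+(1-\eta)\sum_{i\le N}\frac{(Z_l-\rho Z_j)_i^2}{2v_i}\Big)=\eta^{-N/2}.$$
Sum over $j$ and apply Markov's inequality. Since $\mathbb P[\ell\le k]\to0$ and $1/\beta=o(\Delta)$, (A.9) yields
$$\|h\|^2-(1-\eta)\sum_{i\le N}\frac{\langle g,e_i\rangle^2}{\beta v_i}\ge\Gamma-o_P(\Delta).$$

Under **A1**, take $N=0$. Under **A2**, $\Delta\to0$ forces $a_i,\rho_i\to1$, so $\beta v_i\to1$ for fixed $i$. As $\eta$ is arbitrary, $\|Q_Nh\|^2\ge\Gamma-o_P(\Delta)$ for every $N$, and Lemma A.1 (i) gives the same bound for $Q_Nh'$. In both cases $\|h'\|^2\ge\Gamma-o_P(\Delta)$. Together with (A.8), this implies
$$\frac1n\sum_l\big|\|h_l'\|^r-\Gamma^{r/2}\big|=o_P(\Delta^{r/2}).\tag{A.10}$$

Under **A2**, (A.10) and the lower bound on $Q_Nh'$ show that $h'$ is diffuse. Lemma A.1 (ii) gives $h'-h=o_P(\sqrt\Delta)$. Then $g$ is diffuse too, and $g'-g=o_P(\sqrt\Delta)$. Under **A1** these differences vanish. So in both cases $\|h\|^2=\Gamma+o_P(\Delta)$. By (A.9), for fixed $\varepsilon>0$ the set
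$$\mathcal G=\{l>k:\ \imath(Z_l,Z_{\pi(l)})\ge\log k-\varepsilon\beta\Delta\}$$
contains all but $o_P(n)$ indices.

We have $\|g_l\|+\|g_l'\|\le C(\|h_l'\|+\|(a-\rho)Z_{\pi(l)}\|)$. By (A.10) and Gaussian moment bounds, any $o_P(n)$ indices contribute $o_P(n\Delta^{r/2})$ to the sum of the $r$th powers. Therefore
$$\frac1n\sum_l\big(\|g_l'-g_l\|^r+\|g_l\|^r\mathbf 1_{l\notin\mathcal G}\big)=o_P(\Delta^{r/2}).\tag{A.11}$$

*The residuals in a cluster share no direction.* Fix $K\ge2^{t+1}$, and let $P$ be the projection on the coordinates outside $E_t(K)$. Lemma A.2 (iii) gives
$$\mathbb E\|g-Pg\|^2\le12\cdot4^t\Delta/K^2.\tag{A.12}$$

Consider a deterministic set $G\subset\{k+1,\dots,n\}$, a map $p:G\to\{1,\dots,k\}$ and signs $(\sigma_l)_{l\in G}$. Define
$$S_j=\frac1m\sum_{p(l)=j}\sigma_lP(Z_l-\rho Z_j),\qquad T=\sum_{l\in G}\big(\imath(Z_l,Z_{p(l)})-\log k\big)+\frac{\beta m}{4K}\sum_j\|S_j\|^2.$$
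We only consider maps $p$ taking each value at most $m$ times. Under the probability with density $\prod_{l\in G}e^{\imath(Z_l,Z_{p(l)})}$, the $S_j$ are independent centered Gaussian vectors with independent coordinates. Their variances are at most $v_i/m$, and vanish unless $\beta v_i\le K$. Hence
$$\mathbb Ee^T\le k^{-|G|}\prod_{i\notin E_t(K)}\Big(1-\frac{\beta v_i}{2K}\Big)^{-k/2}\le k^{-|G|}e^{k\beta\Delta/K}.$$

The sum of $k^{-|G|}$ over all triples $(G,p,\sigma)$ is at most $3^n$. With probability tending to one, we thus have $T\le2n+k\beta\Delta/K$ for all of them. Taking $G=\mathcal G$ and $p=\pi$, we get, for all signs,
$$\frac1k\sum_j\|S_j\|^2\le4K\varepsilon\Delta+\frac{8K}\beta+\frac{4\Delta}m=4K\varepsilon\Delta+o(\Delta).\tag{A.13}$$

*Conclusion.* Let $\omega_j$ and $B_j$ be the quantities of Lemma A.4 for the vectors $(g_l')_{\pi(l)=j}$. Combine (A.11)–(A.13), choosing first $K$ large and then $\varepsilon$ small. This gives $k^{-1}\sum_j\omega_j^r=o_P(\Delta^{r/2})$. Also $k^{-1}\sum_jB_j^r=O_P(\Delta^{r/2})$. Lemma A.4 and the Cauchy–Schwarz inequality finish the proof. □

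**Lemma A.7.** *Let $\mathcal Y$ be the set of codebooks $\mathbf y$ obtained by step 3 from some balanced $\pi$ with $n^{-1}\sum_l\|X_l-y_{\pi(l)}\|^r\le(4\Delta)^{r/2}$. Then*
$$\sup_{\mathbf y\in\mathcal Y}\big[\mathcal W_r(\mu,\nu_{\mathbf y})-\mathcal W_r(\mu_n,\nu_{\mathbf y})\big]\le o_P(\sqrt\Delta).$$

*Proof. Sparse approximation.* Fix an integer $q$, and take $\mathbf y\in\mathcal Y$. Let $s_j^r$ be the average of $\|X_l-y_j\|^r$ in cluster $j$. The center $y_j$ is a convex combination $\sum p_lX_l$ of its cluster with $\sum p_l\|X_l-y_j\|^2\le s_j^2$. For $r=2$, take equal weights. For $r=1$, take a point mass if $y_j$ is a point of the cluster, and $p_l$ proportional to $\|X_l-y_j\|^{-1}$ otherwise.

We use Maurey's sampling argument [23]. Draw $q$ points according to $(p_l)$, and let $\tilde y_j$ be their average. The sum of $q\|\tilde y_j-y_j\|^2$ and of their mean squared distance to $y_j$ has expectation at most $2s_j^2$. So some choice has $\|\tilde y_j-y_j\|\le s_j\sqrt{2/q}$, with all $q$ points within $s_j\sqrt{2q}$ of $y_j$. In particular,
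$$\mathcal W_r(\nu_{\mathbf y},\nu_{\tilde{\mathbf y}})\le3\sqrt{\Delta/q}.\tag{A.14}$$

A *pattern* is an unordered family of $k$ tuples of $q$ indices, with disjoint supports, together with integers $u_j\ge1$ such that $\sum_ju_j\le C_qk$. It is *realized* if all the $Z_l$ in tuple $j$ lie within $u_j\sqrt\Delta$ of the first one. For a suitable constant $C_q$, every $\tilde{\mathbf y}$ above comes from a realized pattern.

*Counting.* For $u\ge1$ we have $R(u\theta)\ge\log k-\frac M2\log u$. So (A.2), with $\tau=u\theta$ and $N=0$, shows that any ball of radius $u\sqrt\Delta$ has $\gamma$-measure at most $e^{uM}/k$.

There are at most $4^n$ choices for the set of first indices and the set $A$ of other indices used. There are then at most $k^{|A|}q^{qk}2^{C_qk}$ patterns. Each is realized with probability at most $k^{-|A|}e^{qC_qkM}$. As $m$ and $M$ tend to infinity, the expected number of realized patterns is at most $e^{o(nM)}$.

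*Concentration.* Take $\rho=a_*$ and $\eta=1/2$ in Lemma A.3. Represent the sample as $Z_l=\tilde\rho Z_l'+\xi_l$, with all terms independent and $Z_l'\sim\gamma$. The covariance of $\xi_l$ has norm at most $2\theta$ and trace at most $2\Delta$. By that lemma, $\mu'=\mathbb E[\mu_n\mid Z']$ satisfies $\mathcal W_r(\mu',\mu)=o_P(\sqrt\Delta)$.

Let $(\xi_l^*)$ be an independent copy of $(\xi_l)$. For a pattern using the index set $S$, let $\mu_n^S$ be the empirical measure obtained by replacing $\xi_l$ with $\xi_l^*$ for $l\in S$. Uniformly in $S$,
$$\mathcal W_r(\mu_n,\mu_n^S)\le L\Big(\frac qm\Big)^{1/4}\Big(\frac1n\sum_l\|\xi_l-\xi_l^*\|^4\Big)^{1/4}=o_P(\sqrt\Delta).$$

Condition on $Z'$ and $(Z_l)_{l\in S}$. This determines $\tilde{\mathbf y}$, and whether the pattern is realized. The variable $F=\mathcal W_r(\mu_n^S,\nu_{\tilde{\mathbf y}})$ is an $Ln^{-1/2}$-Lipschitz function of the remaining Gaussian noise. By convexity, its conditional $r$th moment is at least $\mathcal W_r^r(\mu',\nu_{\tilde{\mathbf y}})$. The Gaussian Poincaré and concentration inequalities (Ledoux [17]) therefore give
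$$F\ge\mathcal W_r(\mu',\nu_{\tilde{\mathbf y}})-L\sqrt{2\theta/n}-\varepsilon\sqrt\Delta,$$
except with conditional probability at most $\exp(-\varepsilon^2nM/(4L^2))$. By the count above, this holds for all realized patterns with probability tending to one. Use (A.14), and let $\varepsilon\to0$ and $q\to\infty$. □

*Proof of Theorem 3.2.* Relation (3.2) is trivial for $t=0$. Suppose that it holds for some $t$. By Minkowski's inequality, replacing $\mathbf y^t$ with $\bar{\mathbf y}$ changes the $r$th root of the average cost by $o_P(\sqrt\Delta)$, uniformly over balanced assignments. Lemma A.5 therefore gives
$$\mathcal W_r(\mu_n,\nu_{\mathbf y^t})\le\sqrt{\Gamma_t}+o_P(\sqrt\Delta),\tag{A.15}$$
and $\pi_t$ satisfies (A.8). Lemma A.6 yields (3.2) for $t+1$.

Since $\Gamma_0\le3\Delta$ and the cost never increases, with probability tending to one all the $\mathbf y^s$ with $s\ge1$ belong to $\mathcal Y$. By (2.1), Lemma A.7 and (A.15),
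$$\sup_{s\ge t}D(\mu,\mathbf y^s)^{1/r}\le\mathcal W_r(\mu_n,\nu_{\mathbf y^t})+o_P(\sqrt\Delta)\le\sqrt{\Gamma_t}+o_P(\sqrt\Delta).$$
Now (A.6) gives (3.3). □

### A.4. Proof of Theorem 4.1

Call $X_1,\dots,X_k$ the seeds. Let $c_{lj}$ be the cosine of the angle between $X_l$ and $X_j$, for $l\ne j$. Given $X_l$, it is independent of $\|X_j\|$. For fixed $u\in\,]0,3]$, the chi-square and spherical cap densities give
$$\mathbb P\big[\pm(\|X_j\|^2-1)\ge u\kappa\big]=k^{-u^2/4+O(\kappa)+o(1)},\qquad\mathbb P[\pm c_{lj}\ge u\kappa]=k^{-u^2/2+O(\kappa)+o(1)}.$$
Take $\kappa$ small and fixed. The assertions below hold with probability tending to one.

Since $n\le k^{1.1}$, all squared norms are within $3\kappa$ of $1$, and all $|c_{lj}|\le3\kappa$. Thus all norms are at most $1.1$, distinct observations are at distance at least $1.3$, and
$$\|X_l-X_j\|^2=\|X_l\|^2+\|X_j\|^2-2c_{lj}+O(\kappa^2).$$

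*The first iteration.* For every $l>k$, some seed has $\|X_j\|^2\le1-\kappa$ and $c_{lj}\ge1.2\kappa$. Indeed, given $X_l$, each seed does so independently with probability $k^{-0.97+O(\kappa)+o(1)}$. The seed nearest to $X_l$ must therefore satisfy
$$\|X_j\|^2\le1-0.2\kappa\qquad\text{or}\qquad c_{lj}\ge1.5\kappa.$$
The expected number of seeds of the first kind is $k^{0.99+O(\kappa)+o(1)}$. The expected number of pairs of the second kind is at most $k^{0.975+O(\kappa)+o(1)}$. So at most $k'=\lfloor k^{0.995}\rfloor$ centers move.

*Later iterations.* By Gaussian concentration, a given signed average of $p$ observations has norm above $p^{-1/2}+2\kappa$ with probability at most $k^{-2p}$. There are at most $(2n)^p$ such averages, so none exceeds this bound. By Lemma A.4, every cluster with at least $m$ points has a center of norm at most $0.1$.

There is such a cluster at every iteration. From the first iteration on, every observation is therefore within $1.2$ of a center. A center still located at its seed attracts no other observation, and it never moves.

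*The distortion.* A new observation is at distance at least $1.3$ from all seeds with probability tending to one. Apply Proposition 2.1 to the remaining centers, of which there are at most $k'$. Here $\Delta=k^{-2/d}\to e^{-2\kappa^2}$, and the corresponding value for $k'$ tends to $e^{-1.99\kappa^2}$. Hence
$$\inf_tD(\mu,\mathbf z^t)\ge e^{-0.995r\kappa^2}-o_P(1).$$
On the other hand, (3.3) and Proposition 3.1 give $\limsup D_k^*(\mu)\le e^{-r\kappa^2}$. □
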